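# Lower bounds for cost-preserving single-source flows on few paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single-source flow is *$b$-splittable* if every commodity travels on at most $b$ paths. Kolliopoulos proved that if no demand exceeds any capacity, a feasible fractional flow can be made 2-splittable with congestion at most 2 and no increase in cost. Salazar and Skutella gave a cost-preserving rounding for every $b$, in which an edge with fractional flow $x_e$ receives at most $(1+\frac{1}{2b-1})x_e+d_{\max}/b$. We prove two limits on improving these results. First, with the additive term $d_{\max}/b$, which is the least possible, the coefficient of $x_e$ cannot be smaller than $1+\frac{1}{10b-1}$. The best coefficient is thus $1+\Theta(1/b)$. Second, we give a nine-vertex instance, in which no demand exceeds any capacity, where every unsplittable flow that is as cheap as the fractional optimum has congestion at least $2.016$. Hence unsplittable flow admits no $(2,1)$-approximation for congestion and cost relative to the standard fractional relaxation.

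*Keywords:* Approximation algorithms; Integrality gap; Lower bounds; Splittable flow; Unsplittable flow

## 1. Introduction

An instance of *single-source unsplittable flow* (UFP) consists of a directed graph with edge capacities $u_e$ and nonnegative edge costs $c_e$, a source $s$, and a set of commodities. Each commodity has a sink and a positive demand, and $d_{\max}$ denotes the largest demand. A *fractional flow* delivers all demands from $s$ on any number of paths. The flow is *$b$-splittable* if each commodity uses at most $b$ paths, with arbitrary positive amounts, and *unsplittable* if each uses one path. The cost of a flow $y$ is $c(y)=\sum_e c_ey_e$ and its *congestion* is $\max_e y_e/u_e$. A flow of congestion at most 1 is *feasible*. The *no-bottleneck assumption* states that every capacity is at least $d_{\max}$.

A $(\rho_1,\rho_2)$-approximation finds a flow whose congestion is within a factor $\rho_1$ of the optimum and whose cost is within a factor $\rho_2$ of a given budget. Here, as usual, congestion below 1 is counted as 1. The algorithms discussed below start from a fractional flow $x$ and measure their output against it. For $\alpha\ge1$ and $\beta>0$, call $(\alpha,\beta)$ *attainable with $b$ paths* if for every instance and every fractional flow $x$ there is a $b$-splittable flow $y$ with $c(y)\le c(x)$ and

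$$y_e\le \alpha x_e+\beta d_{\max}\qquad\text{for every edge } e. \tag{1}$$

Capacities play no part in this definition. If $x$ is feasible and the no-bottleneck assumption holds, (1) gives congestion at most $\alpha+\beta$.

The study of UFP began with Kleinberg [6]. Under the no-bottleneck assumption, Kolliopoulos and Stein [8] found a $(3,2)$-approximation and Skutella [12] a $(3,1)$-approximation. Dinitz, Garg and Goemans [3] achieved $y_e\le x_e+d_{\max}$ when cost is ignored. Goemans conjectured that this bound is compatible with $c(y)\le c(x)$. The conjecture would have given congestion 2 at no extra cost. Applied after cutting each demand into $b$ equal parts, it would also have made $(1,1/b)$ attainable with $b$ paths.

Flows on a bounded number of paths were introduced by Baier, Köhler and Skutella [1]. Motivated by the question whether UFP has a $(2,1)$-approximation, Kolliopoulos [7] showed that two paths per commodity suffice for this guarantee. His argument attains the pair $(4/3,2/3)$. Salazar and Skutella [11] attained $(\frac{2b}{2b-1},\frac1b)$ with $b$ paths, which keeps the factor $4/3$ for $b=2$. Kumar and Swamy [9] recently removed that factor at the price of a larger additive term: they attain $(1,1)$ with two paths.

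On the side of lower bounds, Erlebach and Hall [4] excluded a $(2-\varepsilon,1)$-approximation for UFP unless P = NP. In 2026 Rybin [10] refuted Goemans's conjecture with a seven-vertex example, which is reproduced and analyzed in [5]. That example says nothing about $b\ge2$, because its fractional flow is already 2-splittable. Nor does it rule out congestion 2 under the no-bottleneck assumption. With the capacities $\max\{x_e,d_{\max}\}$, it has an unsplittable flow of congestion $5/3$ that is cheaper than $x$.

We give lower bounds in both settings. Theorem 2.4 restricts the pairs attainable with $b$ paths, for every $b$ and however the demands are divided among the paths. It implies that the factor of Salazar and Skutella has the right order: for $\beta=1/b$ the best $\alpha$ is $1+\Theta(1/b)$. We do not determine the constant. This result concerns guarantees of the form (1) and is not a congestion bound under the no-bottleneck assumption.

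Theorem 3.1 does hold under that assumption. It shows that the guarantee of [7] becomes false when the second path is withheld. This answers the $(2,1)$ question negatively for algorithms measured against the fractional flow. Algorithms that use a stronger lower bound on the optimum are not excluded. Neither theorem needs a complexity assumption.

Both constructions build on Rybin's mechanism, in which three commodities conflict pairwise on three consecutive edges. Parallel copies of a small gadget that serve common sinks were also used by Bérczi, Liu, Reis and Tarnawski [2], against a different conjecture. In Section 2 we lead every route of one commodity through such a copy, so that the division of its demand becomes irrelevant. In Section 3 we replace the first of the three edges by two, obtain its conflict by counting, and occupy the spare capacity with small commodities.

## 2. The lower bound for $b$-splittable flow

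Fix an integer $b\ge1$. The upper bound with which we compare is the following.

**Theorem 2.1** [11]. *The pair $(\frac{2b}{2b-1},\frac1b)$ is attainable with $b$ paths.*

Fix also $\alpha\ge1$ and $\beta>0$. Every instance in this section satisfies $\beta d_{\max}<1$ and begins with a standard bundle of parallel edges. The only edges leaving $s$ are $N$ parallel edges to a vertex $r$, and $x$ spreads the total demand $T$ evenly over them. We take $N$ so large that $\alpha T/N+\beta d_{\max}\le1$. These edges may be subdivided if a simple graph is wanted.

A flow that obeys (1) sends at most 1 over each edge of the bundle, and hence at most 1 along each of its paths. If a commodity uses at most $b$ paths and we select $\ell$ of them, the others carry at most $b-\ell$. This gives the following lemma.

**Lemma 2.2.** *In such an instance, let $y$ be a $b$-splittable flow that satisfies (1). Then*

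(i) *every path of $y$ carries at most 1,*

(ii) *$y_e<\alpha x_e+1$ for every edge $e$, and*

(iii) *a commodity of demand $b-\gamma$, where $0\le\gamma<1$, uses exactly $b$ paths, and any $\ell$ of them together carry at least $\ell-\gamma$.*

If $\beta<1/b$, take one commodity with sink $r$ and with demand strictly between $b$ and $1/\beta$. By (i) it cannot be routed on $b$ paths. So every attainable pair has $\beta\ge1/b$, and we assume this from now on.

Set $\kappa=\frac1{10b}$ and suppose that

$$\alpha(1-\kappa)<1-2\Bigl(b-\frac1\beta\Bigr). \tag{2}$$

We show that $(\alpha,\beta)$ is not attainable. Since (2) is strict, we can choose $\Delta>b-1/\beta\ge0$ and $0<\varepsilon\le\kappa/5$ such that

$$\alpha(1-\kappa+\varepsilon)\le1-2\Delta. \tag{3}$$

Put $D=b-\Delta$. Then $\beta D<1$. As $\alpha\ge1$, inequality (3) gives $\Delta<\kappa/2$, so $b-\frac15<D<b$.

After the bundle we place $2b$ identical *blocks* and a sink $t$ of demand $b-\frac15$. The blocks share only $r$ and $t$. Each block has its own vertices $w,v,z$ and its own two sinks $p,q$, each of demand $D$. Thus $d_{\max}=D$. The edges of a block, their costs and the fractional flow are as follows.

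| edge $e$ | $c_e$ | $x_e$ |
|---|---|---|
| $(r,w)$ | 0 | $D+\frac7{10}-\kappa+\varepsilon$ |
| $(w,v)$ | 0 | $1-\kappa+\varepsilon$ |
| $(v,z)$ | 0 | $\frac45-\kappa$ |
| $(z,t)$ | 0 | $\frac12-\kappa$ |
| $(z,p)$ | 0 | $\frac3{10}$ |
| $(w,p)$ | 1 | $D-\frac3{10}$ |
| $(v,q)$ | 0 | $\frac15+\varepsilon$ |
| $(r,q)$ | 1 | $D-\frac15-\varepsilon$ |

Flow is conserved at $w$, $v$ and $z$. The sinks $p$ and $q$ receive $D$ each, and $t$ receives $2b(\frac12-\kappa)=b-\frac15$.

The graph is acyclic. Ignoring directions, a block consists of the cycle $r,w,p,z,v,q$, the chord $wv$ and the edge $zt$. The blocks can therefore be drawn side by side between $r$ and $t$, and the graph is planar.

Let $y$ be a $b$-splittable flow that satisfies (1). We bound its load on the first three edges of a block. Since $\kappa D\le\frac1{10}$ and $\varepsilon\le\kappa/5$,

$$x_{vz}\le\tfrac45(1-\kappa),\qquad x_{rw}\le D+\tfrac7{10}-\tfrac45\kappa\le\bigl(D+\tfrac45\bigr)(1-\kappa).$$

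By (3) we have $\alpha x_{wv}\le1-2\Delta$, and also

$$\alpha x_{vz}\le\tfrac45(1-2\Delta)\le\tfrac45-\Delta,\qquad \alpha x_{rw}\le\bigl(D+\tfrac45\bigr)(1-2\Delta)\le D+\tfrac45-\Delta.$$

Lemma 2.2(ii) now yields

$$y_{wv}<2-2\Delta,\qquad y_{vz}<\tfrac95-\Delta,\qquad y_{rw}<D+\tfrac95-\Delta. \tag{4}$$

Call $(w,v)$ the *middle edge* of the block, and suppose that at least two paths of $y$ use it. Each of these paths ends in $t$ or in one of the sinks $p,q$ of this block. There are three cases, and in each we apply Lemma 2.2(iii).

*Case 1. None of these paths ends in $t$.* Each carries at least $1-\Delta$, so $y_{wv}\ge2-2\Delta$.

*Case 2. One of them ends in $t$ and another in $p$.* Both continue along $(v,z)$. They carry at least $\frac45$ and $1-\Delta$, respectively, so $y_{vz}\ge\frac95-\Delta$.

*Case 3. One of them ends in $t$ and none in $p$.* Take this path and a second path on the middle edge. Together they carry at least $\frac95$ if the second path ends in $t$, and at least $\frac95-\Delta$ if it ends in $q$. Both use $(r,w)$. So does the entire demand of $p$, since every route to $p$ passes through $w$. Hence $y_{rw}\ge D+\frac95-\Delta$.

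Each case contradicts (4), which proves the next lemma.

**Lemma 2.3.** *If a $b$-splittable flow satisfies (1) in this instance, then every middle edge lies on at most one of its paths.*

It remains to compare costs. A path from $s$ to a sink either uses exactly one middle edge and has cost 0, or uses no middle edge and has cost 1. The cost of any flow is therefore $T$ minus its total load on the middle edges. For $x$ this load is

$$2b(1-\kappa+\varepsilon)=2b-\tfrac15+2b\varepsilon.$$

In $y$ the sink $t$ is served by exactly $b$ paths, and each of them uses a middle edge. By Lemma 2.3 these $b$ edges are distinct and carry nothing else. Their total load is thus $b-\frac15$, regardless of how the demand of $t$ is divided. Each of the other $b$ middle edges carries at most 1, by Lemmas 2.2(i) and 2.3. The total is at most $2b-\frac15$, and so

$$c(y)\ge c(x)+2b\varepsilon>c(x).$$

No pair that satisfies (2) is attainable. We state the conclusion as a theorem.

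**Theorem 2.4.** *Let $b\ge1$. If $(\alpha,\beta)$ is attainable with $b$ paths, then*

$$\beta\ge\frac1b\qquad\text{and}\qquad \alpha\ge\frac{10b}{10b-1}\left(1-2\Bigl(b-\frac1\beta\Bigr)\right).$$

*This holds even if the rounding is required only for planar acyclic instances with at most two distinct demands.*

Substituting $\beta=1/b$ and using Theorem 2.1 gives part (i) below. Substituting $\alpha=1$ gives $b-1/\beta\ge\frac1{20b}$, which is part (ii).

**Corollary 2.5.** *Let $b\ge1$.*

(i) *The infimum $\alpha_b$ of all $\alpha$ for which $(\alpha,1/b)$ is attainable with $b$ paths satisfies*

$$1+\frac1{10b-1}\le\alpha_b\le1+\frac1{2b-1}.$$

*In particular $20/19\le\alpha_2\le4/3$.*

(ii) *If $(1,\beta)$ is attainable with $b$ paths, then $\beta\ge\frac{20b}{20b^2-1}>\frac1b$. For two paths, $\beta\ge40/79$.*

## 3. The lower bound for unsplittable flow

We now return to capacities. Let $h\ge1$ be an integer. If every capacity is at least $h\,d_{\max}$ and cost is ignored, the algorithm of [3] turns a feasible fractional flow into an unsplittable flow of congestion at most $1+1/h$. The no-bottleneck assumption is the case $h=1$. We show that for no $h$ can this bound be combined with preserving the cost.

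The instance $I_h$ has the nine vertices $s,r_1,r_2,w,v,z,p,q,t$ and three kinds of commodities.

- Three *main* commodities have sinks $p,q,t$ and demands $120,120,110$, respectively. We name them after their sinks.
- Three *small* commodities, each of demand 12, have sinks $r_1,r_2,z$.
- There are $2(h-1)$ *extra* commodities of demand 120. Half of them have sink $r_2$ and half have sink $z$.

The edges and a fractional flow $x$ are as follows.

| edge $e$ | $u_e$ | $c_e$ | $x_e$ |
|---|---|---|---|
| $(s,r_1)$ | $120h$ | 0 | $120h$ |
| $(s,r_2)$ | $120h$ | 0 | $120h$ |
| $(r_1,w)$ | $120h$ | 0 | $120h-12$ |
| $(r_2,w)$ | $120h$ | 0 | $108$ |
| $(w,v)$ | $120h+5$ | 0 | $120h+5$ |
| $(v,z)$ | $120h$ | 0 | $120h$ |
| $(z,p)$ | $120h$ | 0 | $29$ |
| $(w,p)$ | $120h$ | 11 | $91$ |
| $(v,q)$ | $120h$ | 0 | $5$ |
| $(s,q)$ | $120h$ | 11 | $115$ |
| $(z,t)$ | $120h$ | 0 | $79$ |
| $(s,t)$ | $120h$ | 12 | $31$ |

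Here $d_{\max}=120$ and the minimum capacity is $h\,d_{\max}$. The graph is acyclic. It is also planar, being a subdivision of the complete graph on $s,w,v,z$ with the edge $sw$ doubled.

The total demand at each of $r_2$ and $z$ is $120h-108$. With this, one reads off from the table that $x$ meets all demands and is feasible. Its cost is

$$c(x)=11\cdot91+11\cdot115+12\cdot31=2638.$$

In an unsplittable flow, a main commodity pays either 0 or $1320=11\cdot120=12\cdot110$. Consider an unsplittable flow of cost less than 2640. At least two main commodities pay nothing, so one of the following cases occurs.

*Case 1. Commodities $p$ and $t$ pay nothing.* Both pass through $z$. They share $(v,z)$ with all commodities whose sink is $z$, so this edge carries at least

$$120+110+(120h-108)=120h+122.$$

The congestion is at least $1+\frac{122}{120h}$.

*Case 2. Commodities $p$ and $q$ pay nothing.* Both pass through $v$. They share $(w,v)$ with all commodities whose sink is $z$, so this edge carries at least

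$$120+120+(120h-108)=120h+132.$$

The congestion is at least $1+\frac{127}{120h+5}\ge1+\frac{127}{125h}$.

*Case 3. Commodities $q$ and $t$ pay nothing.* Both pass through $w$, and so does $p$, whichever route it takes. Hence all $2h+1$ main and extra commodities start on $(s,r_1)$ or $(s,r_2)$. One of these two edges carries at least $h+1$ of them, of total demand at least $120h+110$. It also carries the small commodity that ends at its head. The congestion is again at least $1+\frac{122}{120h}$.

Since $\frac{122}{120}>\frac{127}{125}=1.016$, the three cases establish our second theorem.

**Theorem 3.1.** *For every integer $h\ge1$ there is a planar acyclic UFP instance on nine vertices such that*

(i) *every capacity is at least $h\,d_{\max}$,*

(ii) *there is a feasible fractional flow of cost 2638, and*

(iii) *every unsplittable flow of cost less than 2640 has congestion at least $1+1.016/h$.*

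For $h=1$ the instance has six commodities. By [7] it has a 2-splittable flow of congestion at most 2 and cost at most 2638. By the theorem it has no such unsplittable flow.

**Corollary 3.2.** *Under the no-bottleneck assumption, no algorithm, whatever its running time, turns every feasible fractional flow into an unsplittable flow of no greater cost and congestion below $2.016$. In particular, two is the least number of paths per commodity that permits a $(2,1)$ guarantee relative to the fractional flow.*
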